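\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\msP}{\mathscr{P}}
\newcommand{\msC}{\mathscr{C}}
\newcommand{\msU}{\mathscr{U}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\Tr}{Tr}

\title{Ensemble Kalman Updates Without Chaining:\\
Effective Dimension and Localization from One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
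Al-Ghattas and Sanz-Alonso showed that an ensemble Kalman update is accurate
once the ensemble size exceeds an effective dimension of the prior. Their
proofs depend on generic chaining for quadratic and product processes and on
the majorizing measure theorem. This paper derives their main results, with and
without localization, from one weighted union bound for scalar sample
covariances. Applied to nets of dyadic eigenspaces, the union bound yields the
sharp effective-rank inequality for covariances and cross-covariances. Applied
to coordinates, it yields the max-log inequality needed for localization. The
only concentration results we quote are the scalar inequalities of Hoeffding
and Bernstein.
\end{abstract}

\section{Introduction}

An ensemble Kalman update replaces the covariances in the Kalman formulas by
sample covariances of $N$ particles. In applications $N$ is far smaller than
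the dimension of the state. Al-Ghattas and Sanz-Alonso \cite{AS} explained why
the update can nevertheless be accurate: its error is controlled by the
effective rank of the prior covariance and, for localized updates under
sparsity, by a max-log effective dimension. The difficult part of their
analysis is covariance estimation, for which they call on deep results about
suprema of empirical processes.

The aim of this paper is to show that those results are not needed. The main
idea is as follows. Split the state space into eigenspaces on which the
variance is constant up to a factor of two. On each pair of such spaces, the
textbook net argument bounds the corresponding block of the covariance error.
Then add the \emph{squares} of the block norms. In that sum the dimension of
each block is multiplied by its variance, so the dimensions add up to the trace
and no logarithm is lost. The max-log bound comes from the same computation,
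with coordinates in place of blocks and a maximum in place of the sum.

\subsection{Problem Description}

An unknown $u\in\R^d$ with prior $\mathcal N(m,C)$ is observed through
\[
 y=\G(u)+\eta\in\R^k,\qquad \eta\sim\mathcal N(0,\Gamma),\qquad \Gamma\succ0 .
\]
The data $y$ are held fixed. Every update below starts from a prior ensemble
$u_1,\dots,u_N\sim\mathcal N(m,C)$ and may use perturbations
$\eta_1,\dots,\eta_N\sim\mathcal N(0,\Gamma)$, all independent.

\subsubsection{Posterior Approximation}
When $\G(u)=Au$, the posterior is a Gaussian $\mathcal N(\mu,\Sigma)$. The task
is to compare the sample mean and covariance of the updated ensemble with $\mu$
and $\Sigma$.

\subsubsection{Sequential Optimization}
When $\G$ is a general Lipschitz map, the update is one step of a
derivative-free optimizer. The task is to compare the move of a given particle
with the mean-field move, which uses population covariances.

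\subsection{Summary of Contributions and Outline}

\begin{itemize}
\item Section~\ref{sec:post} treats posterior approximation.
Theorems~\ref{thm:mean} and~\ref{thm:cov} give Theorems 2.3 and 2.5 of
\cite{AS} for every ensemble size and every moment, together with exponential
tail bounds. The bound for the mean is stronger than the original, since it
does not involve the effective dimension of the noise.
\item Section~\ref{sec:opt} treats sequential optimization.
Theorem~\ref{thm:sparse} gives the sparse estimation bounds
\cite[Theorems 3.1 and 3.3]{AS}, and Theorems~\ref{thm:EKI} and~\ref{thm:LEKI}
give \cite[Theorems 3.5 and 3.7]{AS}. Two points in the original statements
need care. Their constants depend on a sub-Gaussian constant, which we display.
Also, one radius in \cite[Theorem 3.7]{AS} must be enlarged in an extreme
regime that can occur only when $\log(1+d\vee k)>N^3$.
Remarks~\ref{rem:kappa} and~\ref{rem:radius} show by example that neither
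adjustment can simply be omitted.
\item Section~\ref{sec:concl} discusses the scope of the method.
\item The proofs are in two appendices. The material that replaces chaining is
Lemma~\ref{lem:union} and the proofs of Propositions~\ref{prop:op}
and~\ref{prop:max}. No result of \cite{AS} is used.
\end{itemize}

\subsection{Related Work}

The effective-rank bound for sample covariances is due to Koltchinskii and
Lounici \cite{KL}, who combined chaining for quadratic processes with the
majorizing measure theorem \cite{Tal}. It is quoted in \cite{AS}, and it
remains an input to recent work on ensemble filters \cite{CSW}. Proofs through
matrix deviation inequalities \cite[Chapter 9]{Ver} also rest on majorizing
measures. The simplest earlier proofs we know are those of van Handel
\cite{vH1} and Zhivotovskiy \cite{Zhi}. The first uses decoupling and Gaussian
comparison; it bounds the expectation for Gaussian data, and tails require a
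further concentration inequality. The second uses the variational formula for
relative entropy with truncated Gaussian smoothing measures; it covers
sub-Gaussian data and is stated for $N$ above the effective rank. The sharp
tail bound for cross-covariances was obtained by Chen and Sanz-Alonso
\cite{CS}, using chaining, majorizing measures and polarization. Up to
centering, the covariance bound in Proposition~\ref{prop:op} is their
inequality; our contribution is its proof. The max-log bounds were introduced
in \cite{AS} and proved there from the chaining inequalities of
\cite{Dir,Men} and majorizing measures. The argument below covers both norms,
cross-covariances, and all sample sizes and confidence levels at once. It uses
no chaining, decoupling, comparison theorem or change of measure.

Its ingredients have precedents. Dyadic grouping of the axes of an ellipsoid,
followed by Cauchy--Schwarz, appears in \cite[Section 2.5]{Tal}. Bounding a
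matrix through the norms of its blocks is used for covariance estimation in
\cite{CY}. Union bounds with weights $\log(i+1)$ are the standard route to
maxima of variables with unequal variances \cite[Section 2.4]{Tal},
\cite{vH2}. The switch from Bernstein to Cauchy--Schwarz at complexity $N$ also
occurs inside the chaining proofs \cite{Dir,Men}. We are not aware of an
earlier proof of the effective-rank or max-log covariance bounds by this
combination. On the deterministic side, the thresholding argument is that of
Bickel and Levina \cite{BL}, the offset decomposition is from \cite{FB}, and
classical Kalman identities take the place of the continuity estimates of
\cite{KM}.

\subsection{Notation}

Throughout, $N\ge2$ and $t\ge1$. The letter $c$ and the symbol $\lesssim$ refer
to universal constants, and $\lesssim_p$ allows dependence on $p$. For vectors
and matrices, $\|\cdot\|$ is the Euclidean or operator norm and
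$\|\cdot\|_{\max}$ is the largest absolute entry. For a nonzero $Q\succeq0$
with ordered diagonal entries $Q_{(1)}\ge Q_{(2)}\ge\cdots$, the two effective
dimensions are
\[
 r_2(Q)=\frac{\Tr Q}{\|Q\|}\ge1,\qquad
 r_\infty(Q)=\frac{\max_j Q_{(j)}\log(j+1)}{Q_{(1)}}\ge\log2 .
\]
Note that $Q_{(1)}=\|Q\|_{\max}$. All rates are expressed through
\[
 \Delta(a,b)=\Bigl(\frac{a+b}{N}+\frac{ab}{N^2}\Bigr)^{1/2}.
\]

For random vectors $X,Y$, we write $\Sigma^X,\Sigma^Y$ for their covariances,
assumed nonzero, and $\Sigma^{XY}$ for their cross-covariance. Given $N$
independent copies of $(X,Y)$, a bar denotes a sample average and
\[
 \hS^{XY}=\frac1{N-1}\sum_{n=1}^N(X_n-\bar X)(Y_n-\bar Y)^\top .
\]
For the pairs $(u,u)$, $(u,\G(u))$, $(\G(u),\G(u))$, $(u,\eta)$ and
$(\eta,\eta)$ this matrix is written $\hC$, $\hC^{up}$, $\hC^{pp}$,
$\hC^{u\eta}$ and $\widehat\Gamma$. Population versions carry no hat, and
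$\widehat m=\bar u$.

Let $\|\xi\|_{\psi_2}=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$, so that
$\E\xi^2\le\|\xi\|_{\psi_2}^2$. As in \cite{KL,Zhi,CS}, we call $X$
\emph{$\kappa$-sub-Gaussian} if
\begin{equation}\label{eq:subg}
 \|v^\top(X-\E X)\|_{\psi_2}\le\kappa\,(v^\top\Sigma^Xv)^{1/2}
 \qquad\text{for all }v .
\end{equation}
Necessarily $\kappa\ge1$. Gaussian vectors satisfy \eqref{eq:subg} with
$\kappa=\sqrt{8/3}$.

\section{Ensemble Kalman Updates: Posterior Approximation}\label{sec:post}

In this section $\G(u)=Au$. For $Q\succeq0$ let $\msP(P,Q)=P(Q+\Gamma)^{-1}$.
The exact and ensemble gains are
\[
 K=\msP(CA^\top,ACA^\top),\qquad \hK=\msP(\hC A^\top,A\hC A^\top).
\]
Put $\msC(C)=(I-KA)C$ and $\msC(\hC)=(I-\hK A)\hC$. The posterior has mean
$\mu=m+K(y-Am)$ and covariance $\Sigma=\msC(C)$.

\subsection{Perturbed Observation and Square Root Updates}

The perturbed observation (PO) update is
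$\upsilon_n=u_n+\hK(y-Au_n-\eta_n)$. A square root (SR) update is any
deterministic update whose output has sample mean
$\widehat m+\hK(y-A\widehat m)$ and sample covariance $\msC(\hC)$. With
$\phi=1$ for PO and $\phi=0$ for SR, the updated sample moments are
\begin{equation}\label{eq:updates}
 \widehat\mu=\widehat m+\hK(y-A\widehat m)-\phi\hK\bar\eta,\qquad
 \hS=\msC(\hC)+\phi\,\widehat O,
\end{equation}
where
\begin{equation}\label{eq:offset}
 \widehat O=\hK(\widehat\Gamma-\Gamma)\hK^\top
 -(I-\hK A)\hC^{u\eta}\hK^\top-\hK(\hC^{u\eta})^\top(I-\hK A)^\top .
\end{equation}
To check the PO covariance, expand the sample covariance of
$(I-\hK A)u_n-\hK\eta_n$ and use
\begin{equation}\label{eq:joseph}
 \msC(\hC)=(I-\hK A)\hC(I-\hK A)^\top+\hK\Gamma\hK^\top,
\end{equation}
which follows from $\hK(A\hC A^\top+\Gamma)=\hC A^\top$.

\subsection{Dimension-Free Covariance Estimation}

\begin{proposition}[Sample Mean and Cross-Covariance --- Operator-Norm Bound]
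\label{prop:op}
Let $X$ and $Y$ each be $\kappa$-sub-Gaussian, with arbitrary dependence
between them. Set $a=r_2(\Sigma^X)+t$ and $b=r_2(\Sigma^Y)+t$. With probability
at least $1-8e^{-t}$,
\[
 \|\bar X-\E X\|\lesssim\kappa\sqrt{\|\Sigma^X\|\,a/N},\qquad
 \|\hS^{XY}-\Sigma^{XY}\|\lesssim
 \kappa^2\sqrt{\|\Sigma^X\|\|\Sigma^Y\|}\;\Delta(a,b).
\]
\end{proposition}

The case $X=Y$ is the Euclidean form of the bound of \cite{KL}.

\subsection{Main Results: Posterior Mean and Covariance}

Define
\[
 x=\frac{r_2(C)+t}{N},\qquad z=\frac{r_2(\Gamma)+t}{N},\qquad
 g=\|C\|\|A\|\|\Gamma^{-1}\|,\qquad \lambda=1+g\|A\| .
\]

\begin{theorem}[Posterior Mean --- Tail and Moment Bounds]\label{thm:mean}
Let $c_1=\lambda(\|C\|^{1/2}+g\|y-Am\|)$. For both the PO and SR updates, with
probability at least $1-ce^{-t}$,
\[
 \|\widehat\mu-\mu\|\lesssim c_1\bigl(\sqrt x\vee x^{3/2}\bigr).
\]
Moreover, for every $p\ge1$,
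\[
 \bigl[\E\|\widehat\mu-\mu\|^p\bigr]^{1/p}\lesssim_p
 c_1\biggl(\sqrt{\frac{r_2(C)}N}\vee\Bigl(\frac{r_2(C)}N\Bigr)^{3/2}\biggr).
\]
\end{theorem}

\begin{theorem}[Posterior Covariance --- Tail and Moment Bounds]\label{thm:cov}
Let $c_2=\lambda^2\|C\|$ and
$c_3=g^2\|\Gamma\|+\lambda g\sqrt{\|C\|\|\Gamma\|}$. With probability at least
$1-ce^{-t}$,
\[
 \|\hS-\Sigma\|\lesssim c_2\bigl(\sqrt x\vee x^2\bigr)
 +\phi\,c_3\Bigl(\sqrt x\vee x^3\vee(\sqrt z\vee z)(1\vee x^2)\Bigr).
\]
For every $p\ge1$, the same bound holds for $[\E\|\hS-\Sigma\|^p]^{1/p}$ with
$\lesssim_p$ in place of $\lesssim$, and with $x=r_2(C)/N$ and
$z=r_2(\Gamma)/N$.
\end{theorem}

\begin{remark}[Comparison to the Literature]
The moment bounds are those of \cite[Theorems 2.3 and 2.5]{AS}, and the
constants depend on the same model parameters. For the PO mean, \cite{AS} has an
additional term involving $r_2(\Gamma)$. It is absent here because
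$\hK\Gamma\hK^\top\preceq\hC$: after multiplication by the gain, the noise has
no more spread than the ensemble itself.
\end{remark}

\section{Ensemble Kalman Updates: Sequential Optimization}\label{sec:opt}

In this section $\G$ is Lipschitz.

\subsection{Inversion Updates With and Without Localization}

Let $\Loc_\rho$ set to zero the entries of a matrix whose absolute value is
less than $\rho$. Write $e_n=y-\G(u_n)-\eta_n$. The ensemble Kalman inversion
(EKI) update, its localized version (LEKI) and the mean-field update are
\begin{align*}
 \upsilon_n&=u_n+\msP(\hC^{up},\hC^{pp})\,e_n,\\
 \upsilon_n^\rho&=u_n+
   \msP\bigl(\Loc_\rho(\hC^{up}),\Loc_{\rho'}(\hC^{pp})^+\bigr)\,e_n,\\
 \upsilon_n^*&=u_n+\msP(C^{up},C^{pp})\,e_n .
\end{align*}
Here $B^+$ is the symmetric matrix $B$ with its negative eigenvalues set to
zero. This is the convention by which \cite[Section 3.1.2]{AS} makes the
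localized covariance positive semidefinite.

\subsection{Dimension-Free Covariance Estimation Under Soft Sparsity}

\begin{proposition}[Sample Mean and Cross-Covariance --- Max-Norm Bound]
\label{prop:max}
Let each coordinate of $X$ and of $Y$ be $\kappa$-sub-Gaussian. Set
$a=r_\infty(\Sigma^X)+t$ and $b=r_\infty(\Sigma^Y)+t$. With probability at
least $1-8e^{-t}$,
\[
 \|\bar X-\E X\|_{\max}\lesssim\kappa\sqrt{\Sigma^X_{(1)}\,a/N},\qquad
 \|\hS^{XY}-\Sigma^{XY}\|_{\max}\lesssim
 \kappa^2\sqrt{\Sigma^X_{(1)}\Sigma^Y_{(1)}}\;\Delta(a,b).
\]
\end{proposition}

For $q\in[0,1)$, let $\msU(q,R)$ be the class of matrices $B$ with
$\max_i\sum_j|B_{ij}|^q\le R$, where $0^0=0$.

\begin{theorem}[Localized Covariance and Cross-Covariance --- Soft Sparsity]
\label{thm:sparse}
In the setting of Proposition~\ref{prop:max}, suppose that
$\Sigma^{XY}\in\msU(q_1,R_1)$ and $(\Sigma^{XY})^\top\in\msU(q_2,R_2)$. If $c$
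is large enough and
$\rho\ge c\kappa^2(\Sigma^X_{(1)}\Sigma^Y_{(1)})^{1/2}\Delta(a,b)$, then with
probability at least $1-8e^{-t}$,
\[
 \|\Loc_\rho(\hS^{XY})-\Sigma^{XY}\|
 \le\tfrac32\bigl(R_1\rho^{1-q_1}\vee R_2\rho^{1-q_2}\bigr).
\]
\end{theorem}

\begin{remark}[Choice of Localization Radius]
For $r,r'\ge\log2$, expanding $\Delta$ gives
\begin{equation}\label{eq:radii}
\begin{split}
 \Delta(r+t,r+t)&\lesssim
 \sqrt{\frac rN}\vee\sqrt{\frac tN}\vee\frac tN\vee\frac{tr}N,\\
 \Delta(r+t,r'+t)&\lesssim
 \Bigl(\frac tN\vee\sqrt{\frac tN}\Bigr)\bigl(\sqrt r\vee\sqrt{r'}\bigr)
 \vee\frac{\sqrt{rr'}}N .
\end{split}
\end{equation}
The right-hand sides are the rates that define the radii in \cite{AS}. Those
radii, taken with a large enough leading constant, are therefore admissible.
The choices $(X,Y)=(u,u)$ and $(u,\G(u))$, with $u$ any sub-Gaussian vector,
give \cite[Theorems 3.1 and 3.3]{AS}.
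\end{remark}

\subsection{Main Results: Approximation of Mean-Field Updates}

As in \cite{AS}, we fix $n$ and work conditionally on $u_n$ and $\eta_n$. Let
$\kappa$ be such that $u\sim\mathcal N(m,C)$ and $\G(u)$ are each
$\kappa$-sub-Gaussian, and put
\[
 c_4=\|e_n\|\,\|\Gamma^{-1}\|\bigl(1+\|\Gamma^{-1}\|\|C^{up}\|\bigr).
\]

\begin{theorem}[Mean-Field Approximation --- EKI]\label{thm:EKI}
Let $h=\|u_n-m\|\vee\|\G(u_n)-\E\G(u)\|$ and $w=(r_2(C)+r_2(C^{pp})+t)/N$. With
probability at least $1-ce^{-t}$,
\[
 \|\upsilon_n-\upsilon_n^*\|\lesssim c_4\Bigl(\frac{h^2}N
 +\kappa^2(\|C\|\vee\|C^{pp}\|)(\sqrt w\vee w)\Bigr).
\]
\end{theorem}

\begin{theorem}[Mean-Field Approximation --- LEKI]\label{thm:LEKI}
Suppose that $C^{up}\in\msU(q_1,R_1)$, $(C^{up})^\top\in\msU(q_2,R_2)$ and
$C^{pp}\in\msU(q_3,R_3)$. Set
\begin{gather*}
 h'=\|\G(u_n)-\E\G(u)\|_{\max},\qquad h=h'\vee\|u_n-m\|_{\max},\qquad
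 s=\kappa^2\bigl(C_{(1)}\vee C^{pp}_{(1)}\bigr),\\
 a=r_\infty(C)+t,\qquad b=r_\infty(C^{pp})+t,\qquad
 r=r_\infty(C)\vee r_\infty(C^{pp}).
\end{gather*}
For $c$ large enough, let
\begin{equation}\label{eq:LEKIradii}
 \rho\ge c\Bigl(\frac{h^2}N+s\Delta(a,b)+h\sqrt{\frac{sr}{N^3}}\Bigr),\qquad
 \rho'\ge c\Bigl(\frac{(h')^2}N+\kappa^2C^{pp}_{(1)}\Delta(b,b)\Bigr).
\end{equation}
The third term in the condition on $\rho$ may be omitted if $r\le N^3$ or
$h\le N\sqrt s$. Then, with probability at least $1-ce^{-t}$,
\[
 \|\upsilon_n^\rho-\upsilon_n^*\|\lesssim
 c_4\bigl(R_1\rho^{1-q_1}\vee R_2\rho^{1-q_2}\vee R_3(\rho')^{1-q_3}\bigr).
\]
\end{theorem}

Bounding $h$ and $h'$ by the triangle inequality and using \eqref{eq:radii}
gives \cite[Theorems 3.5 and 3.7]{AS}, subject to the next two remarks.

\begin{remark}[Dependence on the Sub-Gaussian Constant]\label{rem:kappa}
Condition \eqref{eq:subg} excludes no model considered in \cite{AS}. If the
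centered linear functionals of $X$ have finite $\psi_2$ norms, then $\psi_2$
and $L^2$ are two norms on a finite-dimensional space, so some finite $\kappa$
works. This applies to every Lipschitz image of a sub-Gaussian vector. The
proofs in \cite{AS} use the same norm equivalence and leave its constant
implicit.

The dependence cannot be dropped. Take $d=k=1$, $m=0$, $C=\Gamma=1$ and
$\G(u)=u+\beta(u-\tau)_+$, with $\beta$ chosen so that the second summand has
variance one. As $\tau\to\infty$ we have $C^{up}\to1$ and $C^{pp}\to2$, so the
mean-field gain tends to $1/3$. For fixed $N$, with probability tending to one
no particle exceeds $\tau$. The ensemble gain is then $\hC/(\hC+1)$, which is
close to $1/2$ for large $N$.
\end{remark}

\begin{remark}[The Third Term in the Radius]\label{rem:radius}
The term $h\sqrt{sr/N^3}$ does not appear in \cite{AS}. It changes the radius
by a factor of at most $1+h/(N\sqrt s)$, and it matters only if $r>N^3$, which
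forces $\log(1+d\vee k)>N^3$. In that regime the statement can fail without it.
Take $m=0$, $C=I_d$, $\Gamma=1$ and $e_n=1$. Let $\G(u)$ be the first
coordinate of $u$, and let $u_n=(h,0,\dots,0)$. The sparsity assumptions hold
with $q_i=0$ and $R_i=1$. Given the first coordinates of the ensemble, the last
$d-1$ entries of $\hC^{up}$ are i.i.d.\ centered Gaussians, with variance of
order $h^2/N^3$ when $h$ is large. Fix $N$ and $t$, take $h$ large, and let
$d\to\infty$. Without the third term, the radius is eventually at most
$c_{N,t}\sqrt{\log d}$, with $c_{N,t}$ independent of $h$. Hence, with
probability close to one, at least $\sqrt d$ of these entries survive
thresholding. The error then grows at least like $d^{1/4}$, whereas the bound
would be $O(\sqrt{\log d})$.
\end{remark}

\section{Conclusions and Discussion}\label{sec:concl}

Both effective dimensions in \cite{AS} arise from the way failure probability
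is allocated in a union bound. A dyadic eigenspace is charged its dimension,
and the variance-weighted sum of the charges gives $r_2$. The $i$th coordinate
is charged $\log(i+1)$, and the variance-weighted maximum gives $r_\infty$.

The method relies on the particular geometry of the operator and max norms. It
does not recover the chaining inequalities for arbitrary function classes or
the Banach space results of \cite{KL}, neither of which is required for
ensemble Kalman updates. We have not addressed whether $\kappa$ in
Theorem~\ref{thm:EKI} can be replaced by a quantity involving only the
Lipschitz constant of $\G$ and the covariance norms.

\appendix

\section{Proofs: Section \ref{sec:post}}

\subsection{Preliminaries: A Weighted Union Bound}

Let $\xi,\zeta$ be centered real random variables with $\psi_2$ norms at most
one, and take $N$ independent copies of the pair. For $a>0$,
\begin{align}
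 \Prob\bigl(|\bar\xi|>c\sqrt{a/N}\bigr)&\le2e^{-a},\label{eq:H}\\
 \Prob\bigl(|\overline{\xi\zeta}-\E\xi\zeta|>c\sqrt{a/N}\bigr)&\le2e^{-a}
 \qquad\text{if }a\le N,\label{eq:B}\\
 \Prob\bigl(\overline{\xi^2}>1+a/N\bigr)&\le e^{-a}.\label{eq:M}
\end{align}
The first is Hoeffding's inequality \cite[Theorem 2.6.2]{Ver}. The second is
Bernstein's inequality for the sub-exponential variable $\xi\zeta-\E\xi\zeta$
\cite[Lemma 2.7.7 and Corollary 2.8.3]{Ver}. The third is Markov's inequality
with $\E\exp(\sum_n\xi_n^2)\le2^N$, and it does not require centering.

\begin{lemma}[Weighted Union Bound]\label{lem:union}
Let $(\xi_i)$ and $(\zeta_j)$ be finite families of centered random variables
with $\psi_2$ norms at most one and arbitrary dependence. Take $N$ independent
copies of the whole collection. Let the weights $a_i,b_j$ satisfy
$\sum_ie^{-a_i}\le e^{-t}$ and $\sum_je^{-b_j}\le e^{-t}$. Then, with
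probability at least $1-8e^{-t}$, for all $i$ and $j$,
\[
 |\bar\xi_i|\lesssim\sqrt{a_i/N},\qquad
 |\hS^{\xi_i\zeta_j}-\E\xi_i\zeta_j|\lesssim\Delta(a_i,b_j).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:H} and \eqref{eq:M} to each $\xi_i$ at level $a_i$ and to each
$\zeta_j$ at level $b_j$. Apply \eqref{eq:B} at level $a_i+b_j$ to each pair
with $a_i+b_j\le N$. The total failure probability is at most
$6e^{-t}+2e^{-2t}\le8e^{-t}$. Work on the complementary event, fix $i,j$, and
drop the indices.

If $a+b\le N$, then $|\overline{\xi\zeta}-\E\xi\zeta|\lesssim\Delta(a,b)$ by
\eqref{eq:B}. Otherwise $\Delta(a,b)>1$, and Cauchy--Schwarz gives
\[
 |\overline{\xi\zeta}-\E\xi\zeta|
 \le\sqrt{(1+a/N)(1+b/N)}+1=\sqrt{1+\Delta(a,b)^2}+1\le3\Delta(a,b).
\]
Finally,
\[
 \hS^{\xi\zeta}-\E\xi\zeta=\frac N{N-1}
 \Bigl(\overline{\xi\zeta}-\E\xi\zeta-\bar\xi\,\bar\zeta+\frac{\E\xi\zeta}N\Bigr).
\]
Since $a,b\ge1$, the last two terms are $\lesssim\sqrt{ab}/N\le\Delta(a,b)$ in
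absolute value.
\end{proof}

The bound on $\bar\xi_i$ uses only \eqref{eq:H}. It therefore holds for $N=1$
as well, and so do the bounds on sample means deduced from it below.

\subsection{Covariance Estimation by Dyadic Blocks}

The unit sphere of a $D$-dimensional Euclidean space has a $\frac14$-net with
at most $9^D$ points \cite[Corollary 4.2.13]{Ver}. If $v,w$ range over such
nets, then $\|M\|\le2\max|v^\top Mw|$, because moving a maximizing pair to the
nets changes the bilinear form by at most $\|M\|/2$. Likewise
$\|x\|\le2\max|v^\top x|$ for a vector $x$.

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Center and rescale so that $X,Y$ have mean zero and
$\|\Sigma^X\|=\|\Sigma^Y\|=1$. For $i\ge1$, let $P_i$ be the orthogonal
projection onto the span of the eigenvectors of $\Sigma^X$ with eigenvalues in
$(2^{-i},2^{1-i}]$, and let $d_i$ be its rank. Then $X=\sum_iP_iX$ almost
surely, and $\sum_i2^{-i}d_i\le\Tr\Sigma^X=r_2(\Sigma^X)$. The weights
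$a_i=3d_i+i+t$ satisfy
\begin{equation}\label{eq:weights}
 \sum_{i\ge1}9^{d_i}e^{-a_i}\le e^{-t},\qquad
 \sum_{i\ge1}2^{-i}a_i\le3r_2(\Sigma^X)+2+t\le3a .
\end{equation}
For each $i$ with $d_i>0$, choose a $\frac14$-net of the unit sphere of the
range of $P_i$ with at most $9^{d_i}$ points, and give each point $v$ the
weight $a_i$. By \eqref{eq:subg}, $\|v^\top X\|_{\psi_2}^2\le\kappa^22^{1-i}$.
Define projections $Q_j$, weights $b_j$ and nets for $Y$ in the same way.

Let $M=\hS^{XY}-\Sigma^{XY}$. By the first inequality in \eqref{eq:weights},
Lemma~\ref{lem:union} applies to the variables $v^\top X/(\kappa2^{(1-i)/2})$
and their counterparts for $Y$. Thus, with probability at least $1-8e^{-t}$,
for all $i,j$,
\[
 \|P_i\bar X\|^2\lesssim\kappa^22^{-i}a_i/N,\qquad
 \|P_iMQ_j\|^2\lesssim\kappa^42^{-i}2^{-j}\Delta(a_i,b_j)^2 .
\]
Summing the first bound over $i$ gives $\|\bar X\|^2\lesssim\kappa^2a/N$. Next,
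for unit vectors $v,w$, Cauchy--Schwarz gives
\[
 |v^\top Mw|\le\sum_{i,j}\|P_iv\|\,\|Q_jw\|\,\|P_iMQ_j\|
 \le\Bigl(\sum_{i,j}\|P_iMQ_j\|^2\Bigr)^{1/2}.
\]
Since $\Delta^2$ is affine in each argument and $\sum_{i\ge1}2^{-i}=1$, we
conclude from \eqref{eq:weights} that
\[
 \|M\|^2\lesssim\kappa^4\sum_{i,j\ge1}2^{-i}2^{-j}\Delta(a_i,b_j)^2
 =\kappa^4\Delta\Bigl(\sum_i2^{-i}a_i,\sum_j2^{-j}b_j\Bigr)^2
 \le9\kappa^4\Delta(a,b)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Main Results in Section \ref{sec:post}}

For $Q,\widehat Q\succeq0$ we have $\|(Q+\Gamma)^{-1}\|\le\|\Gamma^{-1}\|$ and
\begin{equation}\label{eq:gain}
 \msP(\widehat P,\widehat Q)-\msP(P,Q)
 =\bigl[(\widehat P-P)-\msP(P,Q)(\widehat Q-Q)\bigr](\widehat Q+\Gamma)^{-1},
\end{equation}
as is seen by multiplying on the right by $\widehat Q+\Gamma$. In the linear
case this reads
\begin{equation}\label{eq:lingain}
 \hK-K=(I-KA)(\hC-C)A^\top(A\hC A^\top+\Gamma)^{-1}.
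\end{equation}
Clearly $\|I-KA\|\le\lambda$. By Proposition~\ref{prop:op}, with probability at
least $1-8e^{-t}$,
\begin{equation}\label{eq:event}
 \|\widehat m-m\|\lesssim\sqrt{\|C\|x},\qquad
 \|\hC-C\|\lesssim\|C\|\sqrt{x(1+x)},
\end{equation}
and consequently
\begin{equation}\label{eq:event2}
 \|\hC\|\lesssim\|C\|(1+x),\qquad\|\hK\|\lesssim g(1+x),\qquad
 \|I-\hK A\|\lesssim\lambda(1+x).
\end{equation}

It suffices to prove the tail bounds in both theorems. Indeed, let $W$ be the
error and $f(t)$ its stated bound. We have $r_2+t\le2t\,r_2$, and every term of
$f$ has degree at most three in $(x,z)$, so $f(t)\le8t^3f(0)$. Hence
$\Prob(W>ct^3f(0))\le ce^{-t}$ for all $t\ge1$, and integration gives
$[\E W^p]^{1/p}\lesssim_pf(0)$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By \eqref{eq:updates},
\[
 \widehat\mu-\mu=(I-\hK A)(\widehat m-m)+(\hK-K)(y-Am)-\phi\hK\bar\eta .
\]
By \eqref{eq:lingain}--\eqref{eq:event2}, the first two terms have norm
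$\lesssim c_1\sqrt x\,(1+x)$. This settles the SR case.

Given the prior ensemble, the vectors $\hK\eta_n$ are i.i.d.\ centered
Gaussians. By \eqref{eq:joseph}, their covariance satisfies
$\hK\Gamma\hK^\top\preceq\msC(\hC)\preceq\hC$. Proposition~\ref{prop:op} then
gives $\|\hK\bar\eta\|^2\lesssim(\Tr\hC+t\|\hC\|)/N$ with probability at least
$1-8e^{-t}$. The variable $\|u-m\|^2/\Tr C$ is a convex combination of squares
of standard Gaussians, so by Jensen's inequality its square root has $\psi_2$
norm at most $\sqrt{8/3}$. By \eqref{eq:M}, with probability at least
$1-e^{-t}$,
\[
 \Tr\hC\le\frac2N\sum_{n=1}^N\|u_n-m\|^2\lesssim(1+t/N)\Tr C .
\]
Together with \eqref{eq:event2}, this yields
$\|\hK\bar\eta\|^2\lesssim\|C\|\,x(1+x)$, which settles the PO case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By \eqref{eq:lingain},
\[
 \msC(\hC)-\msC(C)=(I-KA)(\hC-C)-(\hK-K)A\hC=(I-KA)(\hC-C)(I-\hK A)^\top .
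\]
By \eqref{eq:event} and \eqref{eq:event2}, its norm is
$\lesssim c_2\sqrt x\,(1+x)^{3/2}\lesssim c_2(\sqrt x\vee x^2)$.

For the offset, apply Proposition~\ref{prop:op} to $(\eta,\eta)$ and to
$(u,\eta)$. With probability at least $1-16e^{-t}$,
\[
 \|\widehat\Gamma-\Gamma\|\lesssim\|\Gamma\|(\sqrt z+z),\qquad
 \|\hC^{u\eta}\|\lesssim\sqrt{\|C\|\|\Gamma\|}\,(\sqrt x+x+\sqrt z+z).
\]
Inserting these bounds and \eqref{eq:event2} into \eqref{eq:offset} gives
\[
 \|\widehat O\|\lesssim c_3(1+x)^2(\sqrt x+x+\sqrt z+z)
 \lesssim c_3\Bigl(\sqrt x\vee x^3\vee(\sqrt z\vee z)(1\vee x^2)\Bigr).\qedhere
\]
\end{proof}

\section{Proofs: Section \ref{sec:opt}}

\subsection{Covariance Estimation}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Center $X$ and $Y$ and discard coordinates of zero variance. Rescale and
reorder so that the coordinates have standard deviations
$1=\sigma_1\ge\sigma_2\ge\cdots$ and $1=\tau_1\ge\tau_2\ge\cdots$,
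respectively. Divide them by $\kappa\sigma_i$ and $\kappa\tau_j$, and apply
Lemma~\ref{lem:union} with
\[
 a_i=t+2\log(i+1),\qquad b_j=t+2\log(j+1).
\]
These weights are admissible because $\sum_{i\ge1}(i+1)^{-2}<1$. The definition
of $r_\infty$ gives $\sigma_i^2a_i\le2a$ and $\tau_j^2b_j\le2b$. So the $i$th
entry of $\bar X$ has absolute value
$\lesssim\kappa\sigma_i\sqrt{a_i/N}\le\kappa\sqrt{2a/N}$. Since
$\sigma_i,\tau_j\le1$, we also have
\[
 |(\hS^{XY}-\Sigma^{XY})_{ij}|\lesssim\kappa^2\sigma_i\tau_j\Delta(a_i,b_j)
 \le\kappa^2\Delta(\sigma_i^2a_i,\tau_j^2b_j)\le2\kappa^2\Delta(a,b).\qedhere
\]
\end{proof}

\begin{lemma}[Thresholding]\label{lem:thr}
If $B\in\msU(q_1,R_1)$, $B^\top\in\msU(q_2,R_2)$ and
$\|\widehat B-B\|_{\max}\le\rho/2$, then
$\|\Loc_\rho(\widehat B)-B\|\le\frac32(R_1\rho^{1-q_1}\vee R_2\rho^{1-q_2})$.
\end{lemma}

\begin{proof}
If entry $(i,j)$ is kept, then $|B_{ij}|\ge\rho/2$ and the error is at most
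$\rho/2$. If it is set to zero, the error is $|B_{ij}|\le3\rho/2$. In both
cases the error is at most
$\min(|B_{ij}|,3\rho/2)\le\frac32|B_{ij}|^q\rho^{1-q}$ for every $q\in[0,1)$.
The absolute row sums of the error are thus at most $\frac32R_1\rho^{1-q_1}$,
and its absolute column sums are at most $\frac32R_2\rho^{1-q_2}$. The larger
of these two numbers bounds the operator norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Proposition~\ref{prop:max} gives $\|\hS^{XY}-\Sigma^{XY}\|_{\max}\le\rho/2$
with the stated probability. Apply Lemma~\ref{lem:thr}.
\end{proof}

\begin{lemma}[Conditioning on One Particle]\label{lem:frozen}
Let $(|\cdot|,r_\star)$ be either $(\|\cdot\|,r_2)$ or
$(\|\cdot\|_{\max},r_\infty)$, and let $X,Y,a,b$ be as in
Proposition~\ref{prop:op} or~\ref{prop:max}, respectively. Fix $n$ and put
\[
 h=|X_n-\E X|\vee|Y_n-\E Y|,\quad s=\kappa^2(|\Sigma^X|\vee|\Sigma^Y|),\quad
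 r=r_\star(\Sigma^X)\vee r_\star(\Sigma^Y).
\]
Conditionally on $(X_n,Y_n)$, with probability at least $1-ce^{-t}$,
\[
 |\hS^{XY}-\Sigma^{XY}|\lesssim\frac{h^2}N+s\Delta(a,b)+h\sqrt{\frac{sr}{N^3}} .
\]
The last term is at most $h^2/N+sr/N^2$. It may be omitted if $X=Y$, if
$r\le N^3$, or if $h\le N\sqrt s$.
\end{lemma}

\begin{proof}
Let primes denote statistics of the other $N-1$ pairs, which are independent of
$(X_n,Y_n)$. The usual updating formula for a sample covariance is
\[
 \hS^{XY}=\frac{N-2}{N-1}(\hS^{XY})'+\frac1N(X_n-\bar X')(Y_n-\bar Y')^\top,
\]
where the first term is absent if $N=2$. In both norms, $|vw^\top|=|v||w|$ and
$|\Sigma^{XY}|\le s$. Applying the relevant proposition to the primed
statistics gives
\[
 |\hS^{XY}-\Sigma^{XY}|\lesssim s\Delta(a,b)+\frac sN
 +\frac1N\Bigl(h+\sqrt{\frac{sa}N}\Bigr)\Bigl(h+\sqrt{\frac{sb}N}\Bigr).
\]
Expand the product, and use $a,b\le r+t$ and
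$1/N\le t/N\le\sqrt{ab}/N\le\Delta(a,b)$. The stated bound then follows from
the case $\theta=t$ of
\[
 h\sqrt{s\theta/N^3}\le h^2/N+s\theta/N^2 .
\]
The case $\theta=r$ bounds the last term. If $X=Y$, then $r/N\le\Delta(a,a)$.
If $r\le N^3$, then $r/N^2\le\sqrt{r/N}\le\Delta(a,b)$. If $h\le N\sqrt s$, the
last term is at most $s\sqrt{r/N}\le s\Delta(a,b)$. In each case it is absorbed
by the other two terms.
\end{proof}

\subsection{Proof of Main Results in Section \ref{sec:opt}}

By \eqref{eq:gain}, for any $\widehat P$ and any $\widehat Q\succeq0$,
\begin{equation}\label{eq:step}
 \bigl\|\bigl(\msP(\widehat P,\widehat Q)-\msP(C^{up},C^{pp})\bigr)e_n\bigr\|
 \le c_4\bigl(\|\widehat P-C^{up}\|\vee\|\widehat Q-C^{pp}\|\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:EKI}]
Apply Lemma~\ref{lem:frozen} in the operator norm to $(u,\G(u))$ and to
$(\G(u),\G(u))$. In both cases $\Delta(a,b)+r/N^2\lesssim\sqrt w\vee w$. Hence,
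with probability at least $1-ce^{-t}$,
\[
 \|\hC^{up}-C^{up}\|\vee\|\hC^{pp}-C^{pp}\|
 \lesssim\frac{h^2}N+\kappa^2(\|C\|\vee\|C^{pp}\|)(\sqrt w\vee w).
\]
The claim follows from \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LEKI}]
Apply Lemma~\ref{lem:frozen} in the max norm to the same two pairs. By
\eqref{eq:LEKIradii}, with probability at least $1-ce^{-t}$,
\[
 \|\hC^{up}-C^{up}\|_{\max}\le\rho/2,\qquad
 \|\hC^{pp}-C^{pp}\|_{\max}\le\rho'/2 .
\]
With $B=\Loc_{\rho'}(\hC^{pp})$, Lemma~\ref{lem:thr} gives
\[
 \|\Loc_\rho(\hC^{up})-C^{up}\|\lesssim R_1\rho^{1-q_1}\vee R_2\rho^{1-q_2},
 \qquad\|B-C^{pp}\|\lesssim R_3(\rho')^{1-q_3}.
\]
Since $C^{pp}\succeq0$, every eigenvalue of $B$ is at least $-\|B-C^{pp}\|$.
Therefore $\|B^+-C^{pp}\|\le2\|B-C^{pp}\|$, and \eqref{eq:step} completes the
proof.
\end{proof}

\end{document}
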